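# Bayesian Analysis of Exponential Random Graph Models Using Langevin Dynamics with One Persistent Inner Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Langevin Monte Carlo handles the intractable likelihood of an exponential random graph model (ERGM) by running a short inner Markov chain at each iteration. When that chain has a fixed length, the error bound of Zhang and Liang (2024) is as large as the spread of the posterior. We show that this error floor disappears if the inner chain is never restarted, even when it updates only one dyad per iteration. Under strong log-concavity and contraction of the inner chain, the bias is of first order in the learning rate, uniformly in time. We then prove a first-order total variation bound on finite horizons that needs neither log-concavity nor mixing, and involves the inner chain only through autocorrelations of the sufficient statistics and of their squared norm. For the edge, two-star and triangle model, at almost every parameter with nonnegative interactions, $O(N^2)$ dyad updates in total give any fixed total variation accuracy on an $N$-node network. This includes parameters at which the inner chain mixes exponentially slowly.

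**MSC2020 subject classifications:** Primary 62F15; secondary 65C05, 05C80.

**Keywords:** intractable normalizing constant, metastability, persistent Markov chain, social network, total variation distance.

## 1 Introduction

An exponential random graph model (ERGM) describes a network through a vector of summary statistics. Let $\mathcal Y$ be the set of simple graphs on $N$ nodes, and let $n=\binom N2$ be the number of dyads. For $S:\mathcal Y\to\mathbb R^p$, the model is

$$P_\theta(y)=\exp\{\theta^TS(y)-A(\theta)\},\qquad A(\theta)=\log\sum_{y\in\mathcal Y}e^{\theta^TS(y)}.\tag{1.1}$$

With observed statistic $s$ and prior $e^{-U_0}$, the posterior is $\pi\propto e^{-U}$, where $U(\theta)=U_0(\theta)+A(\theta)-\theta^Ts$. Neither $A$ nor its gradient can be evaluated for networks of realistic size.

Two families of samplers address this difficulty. The first cancels $A$ with auxiliary networks, as in the exchange algorithm (Murray et al., 2006), which needs exact draws from $P_\theta$. The second estimates the intractable terms by simulation. It includes brief Langevin sampling (Murray and Ghahramani, 2004) and the noisy Langevin algorithm, whose guarantees in Alquier et al. (2016) and Rudolf and Schweizer (2018) require many auxiliary networks per iteration.

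Zhang and Liang (2024, Theorem 3.1) studied an inner chain of any length $m$, restarted from the observed network at every iteration. Assuming that $U$ has curvature of order $N^\kappa$, they bounded the long-run 2-Wasserstein error at learning rate $\epsilon$ by

$$O\Big(\frac{\sqrt p}{mN^{\kappa/2}}\Big)+O(\sqrt{\epsilon p}).\tag{1.2}$$

A point mass at the posterior mean already has error $O(\sqrt p/N^{\kappa/2})$. For fixed $m$, therefore, (1.2) does not validate credible sets. Paulin and Whalley (2026) and Xiong and Rao (2026) have since proved bounds of first order in $\epsilon$. The former assume unbiased gradients, and the latter retain a term proportional to the gradient bias, so the first term of (1.2) remains.

A natural remedy is to continue the inner chain from its last state. This idea comes from likelihood maximization (Younes, 1999; Tieleman, 2008), and Chen and Welling (2012) used it in a Langevin sampler. The closest theory is that of Valsecchi Oliva et al. (2025). They prove a first-order, uniform-in-time bound for $C^4$ test functions when the inner process is a dissipative diffusion. Averaging rates for switching diffusions are given by Sun and Xie (2023). Both works differentiate the solution of a Poisson equation, which relies on ergodicity estimates for the inner process. For ERGMs, the mixing time can be exponential in $N$ (Bhamidi et al., 2011).

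This paper gives three results for the persistent sampler with one inner step per iteration. Theorem 3.1 replaces (1.2) by a bound that is linear in $\epsilon$ and has no floor, for every $N$ and $p$. Theorem 3.2, the main result, gives a first-order total variation bound without convexity, a spectral gap or a Poisson equation. Theorem 4.1 verifies its conditions for the edge, two-star and triangle model. There, a posterior draw of fixed accuracy takes $O(N^2)$ dyad updates, whereas the guarantee of Bresler et al. (2022) for simulating a single network is $O(N^2\log N)$.

Section 2 defines the sampler, Section 3 states the general results, and Section 4 treats the network example. Section 5 concludes. Proofs are in Appendix A.

## 2 Persistent Noisy Langevin Monte Carlo for ERGMs

### 2.1 The Algorithm

Let $K_\theta$ be a Markov kernel on $\mathcal Y$ that leaves $P_\theta$ invariant. Fix $h>0$ and a positive definite matrix $D$. Under the flat prior, iteration $k$ draws an exponential learning rate $\epsilon_k$ with mean $\epsilon=2h$ and sets

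$$\theta^{(k+1)}=\theta^{(k)}+\frac{\epsilon_k}2D\{s-S(Y^{(k)})\}+\mathcal N(0,\epsilon_kD),\qquad Y^{(k+1)}\sim K_{\theta^{(k+1)}}(Y^{(k)},\cdot).\tag{2.1}$$

The run stops when $\sum_k\epsilon_k/2$ reaches a horizon $T$, the last parameter move being shortened accordingly. It uses $T/h$ inner steps on average. A linear change of parameters reduces $D$ to the identity, which we assume until Section 4.

The random learning rates make (2.1) an exact simulation of the process

$$d\theta_t=\{s-S(Y_t)-\nabla U_0(\theta_t)\}\,dt+\sqrt2\,dB_t,\tag{2.2}$$

where $Y_t$ takes a step of $K_{\theta_t}$ at the times of a Poisson process of rate $1/h$. A Gaussian prior is also simulated exactly, by using the Ornstein–Uhlenbeck transition between these times. Other priors require numerical integration between them, which uses no extra inner steps. All results below concern (2.2).

### 2.2 On the Inner Markov Chain

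We assume that $K_\theta$ is locally Lipschitz in $\theta$. This covers Gibbs and Metropolis–Hastings updates of one or many dyads, and the Lipschitz constant enters none of the bounds. The *single-dyad Gibbs kernel* resamples one uniformly chosen dyad from its conditional distribution.

Restarting causes a real error. Consider the edge-count model with a flat prior, and let one inner step consist of $n$ single-dyad Gibbs updates. With $\lambda=(1-1/n)^n$, a chain restarted at the data satisfies $E\,S(Y_i)-s=(1-\lambda^i)U'(\theta)$. Averaging $m$ states gives the mean drift $-c_mU'$, where $c_m=1-m^{-1}\sum_{i=1}^m\lambda^i$. The diffusion with this drift has invariant density proportional to $\pi^{c_m}$, and $c_m$ stays away from one as $N\to\infty$.

## 3 Convergence Analysis

Throughout, $U_0$ is smooth with bounded derivatives of each order at least two, and $s\in\mathbb R^p$ is any vector for which $\pi$ is proper. Let $\pi_t$ be the law of $\theta_t$, and put

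$$g=S-\nabla A(\theta),\qquad \Sigma=\nabla^2A=\operatorname{Cov}_\theta(S),\qquad \mathcal E_\theta(w)=\tfrac12\sum_{x,y}P_\theta(x)K_\theta(x,y)\{w(x)-w(y)\}^2.$$

We begin with the strongly log-concave setting.

**(C.1)** $qI\preceq\nabla^2U\preceq QI$ and $\Sigma\preceq QI$ on $\mathbb R^p$, with $q>0$.

**(C.2)** For some $\tau\ge1$, $\mathrm{KL}(\lambda K_\theta\,|\,P_\theta)\le(1-1/\tau)\mathrm{KL}(\lambda\,|\,P_\theta)$ for all $\theta$ and all distributions $\lambda$ on $\mathcal Y$.

For a log-concave prior, (C.1) is the curvature condition of Zhang and Liang (2024) without its scaling in $N$. Condition (C.2) follows from a Doeblin minorization with constant $1/\tau$. Some condition on the kernel is unavoidable, since the identity kernel also preserves $P_\theta$.

**Theorem 3.1.** *Assume (C.1) and (C.2). Let $\theta_0$ have a bounded density and a finite fourth moment, and let $Y_0$ be arbitrary, for example the observed network. There are universal constants $c,C>0$ such that, if $h\tau Qp\le c$, then for all $t\ge0$,*

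$$\frac q2W_2^2(\pi_t,\pi)\le\mathrm{KL}(\pi_t|\pi)\le e^{-qt/4}\Big\{2\,\mathrm{KL}(\pi_0|\pi)+4h\tau Q\,E\log\frac1{P_{\theta_0}(Y_0)}\Big\}+C\frac Qq(h\tau Qp)^2 .$$

**Remark 3.1.** If $q\asymp Q\asymp N^\kappa$, the long-run $W_2$ error is $O(\epsilon\tau pN^{\kappa/2})$. Unlike (1.2), it tends to zero with $\epsilon$ for every $N$ and $p$. Pinsker's inequality gives the same conclusion in total variation.

Condition (C.1) is restrictive for ERGMs. Because $\nabla A$ is bounded, the curvature of $A$ along any line has infimum zero. Thus (C.1) fails for the flat prior, and forces $q\le\sigma^{-2}$ for the prior $\mathcal N(0,\sigma^2I)$. Moreover, $\tau$ in (C.2) can be exponentially large. We replace both conditions by the following one.

**(C.3)** The numbers $\tau,Q,v>0$ and the measurable function $\eta\ge0$ satisfy, for all $\theta$ and all $w:\mathcal Y\to[0,1]$,

$$\max\Big\{\frac{\|\operatorname{Cov}_\theta(w,S)\|}{\sqrt Q},\ \frac{|\operatorname{Cov}_\theta(w,\|g\|^2)|}{v}\Big\}\le\sqrt{\tau\mathcal E_\theta(w)}+\eta(\theta).$$

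Any $\tau,Q,v$ are admissible with a suitable $\eta$, and only an average of $\eta^2$ needs to be small.

To interpret (C.3), suppose that $K_\theta$ is reversible with nonnegative spectrum, as the single-dyad Gibbs kernel is. For centered $F$, let $F_{\rm slow}$ be its projection on the eigenvalues above $1-1/\tau$. Cauchy–Schwarz, applied to the two spectral parts, gives

$$|\operatorname{Cov}_\theta(w,F)|\le\|F\|_2\sqrt{\tau\mathcal E_\theta(w)}+\tfrac12\|F_{\rm slow}\|_2,\tag{3.1}$$

with norms in $L^2(P_\theta)$. For an integer $\tau\ge2$, we also have $\|F_{\rm slow}\|_2^2\le4\langle F,K_\theta^\tau F\rangle$. Hence, wherever $\Sigma\preceq QI$ and $\operatorname{Var}_\theta\|g\|^2\le v^2$, we may take $\eta^2$ to be the largest lag-$\tau$ autocorrelation of $\|g\|^2$ and of the linear combinations of $S$. If each of these autocorrelation sequences has sum at most $\tau$, we may take $\eta=0$, by the variational bound used by Kipnis and Varadhan (1986).

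Let $\mathcal A=\Delta-\nabla U\cdot\nabla$ generate the exact Langevin diffusion, and let $\rho_t$ be its law at time $t$.

**Theorem 3.2.** *Assume (C.3). Let $\rho_0$ have a finite second moment and $\mathrm{KL}(\rho_0|\pi)<\infty$. Let $\theta_0\sim\rho_0$ and $Y_0\mid\theta_0\sim P_{\theta_0}$. For $h,T>0$, put*

$$M=Q+8v^2T+18Q\,\mathrm{KL}(\rho_0|\pi)+24Q\int_0^T\!E_{\rho_t}\Delta U\,dt,\qquad \delta=h\tau M+\Big(M\int_0^T\!E_{\rho_t}\eta^2\,dt\Big)^{1/2}.$$

*(i) $\mathrm{TV}(\pi_T,\rho_T)\le11\,\delta$.*

*(ii) For every measurable $\varphi$ with $|\varphi|\le1$,*

$$E\,\big|E\{\varphi(\theta_T)\mid\theta_0,Y_0\}-e^{T\mathcal A}\varphi(\theta_0)\big|\le49\sqrt\delta .$$

**Remark 3.2.** Part (i) gives $\mathrm{TV}(\pi_T,\pi)\le\mathrm{TV}(\rho_T,\pi)+11\delta$. Every expectation in $\delta$ is taken under the exact diffusion. The inner chain may therefore be arbitrarily slow at parameters that this diffusion rarely visits, and it may even be reducible. Part (ii) allows other initializations, and will let us start from the observed network.

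The order $h\tau$ in part (i) cannot be improved.

**Proposition 3.3.** *Consider the edge-count model with a flat prior, $0<s<n$ and $\rho_0=\pi$. For $\tau\ge n$, let $K_\theta$ make a single-dyad Gibbs update with probability $n/\tau$ and otherwise stay put. Then (C.3) holds with $\eta=0$. With the initialization of Theorem 3.2 and $\varphi\in C_c^\infty$, as $h\to0$,*

$$\pi_T(\varphi)-\pi(\varphi)=2h\tau\int_0^TE_\pi\big[A''\,(e^{t\mathcal A}\varphi)''\big]\,dt+o(h).$$

*The integral is nonzero for some $\varphi$ and $T$.*

## 4 The Edge, Two-Star and Triangle Model

Consider the model of Frank and Strauss (1986) in the dense scaling,

$$S(y)=\big(\#\text{edges},\ \#\text{two-stars}/N,\ \#\text{triangles}/N\big).$$

Call $\theta^*\in\mathbb R\times[0,\infty)^2$ *regular* if

$$\psi(x)=\theta_1^*x+\theta_2^*x^2+\theta_3^*x^3/3-x\log x-(1-x)\log(1-x)$$

has a unique maximizer $u$ on $[0,1]$ and $\psi''(u)<0$. Almost every such parameter is regular (Bresler et al., 2022). Regularity allows a second nondegenerate local maximum, in which case the Gibbs sampler has mixing time $e^{\Omega(N)}$ (Bhamidi et al., 2011).

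The three statistics are nearly collinear; see Mukherjee et al. (2026) for the resulting ill-conditioning. We precondition with centered subgraph counts, in the spirit of Janson (1994). Let $\bar u$ be the observed edge density rounded to the nearest multiple of $N^{-1/2}$. For any graph $y$, set $x_e=y_e-\bar u$ and

$$\tilde S=\Big(N^{-1}\sum_ex_e,\ \ N^{-3/2}\!\!\sum_{\text{two-stars }\{e,f\}}\!\!x_ex_f,\ \ N^{-3/2}\!\!\sum_{\text{triangles }\{e,f,f'\}}\!\!x_ex_fx_{f'}\Big),$$

with sums over the complete graph. Then $\tilde S=\Lambda S+\text{constant}$, where $\Lambda$ is triangular and invertible and $\|\Lambda\|=O(N^{-1/2})$.

Run the sampler with $D=\Lambda^T\Lambda$ and the single-dyad Gibbs kernel. Start $Y_0$ at the observed network and take $\theta_0=\hat\theta+\Lambda^T\xi$, where $\hat\theta$ is the maximum pseudolikelihood estimator and $\xi$ is uniform on the unit ball. Return $\theta_{\rm out}=\theta_T+\mathcal N(0,b^2D)$.

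**Theorem 4.1.** *Let $\theta^*$ be regular, let $y\sim P_{\theta^*}$, and let the prior be flat or a fixed Gaussian. For every $\alpha>0$ there are $T,b,\ell>0$, independent of $N$, such that the choice $h=1/(\ell N^2)$ gives*

$$\limsup_{N\to\infty}E\,\mathrm{TV}\big(\mathrm{Law}(\theta_{\rm out}\mid y),\ \pi(\cdot\mid y)\big)\le\alpha .$$

*The distance is counted as one if $\hat\theta$ or the posterior does not exist. The expected number of dyad updates in the whole run is $\ell TN^2$.*

**Remark 4.1.** The run amounts to a bounded number of sweeps, and in expectation a positive fraction of the dyads is never updated. The count excludes the one-time computation of $S(y)$ and $\hat\theta$, which needs no simulation.

## 5 Conclusion

With a persistent inner chain, noisy Langevin Monte Carlo approximates the posterior at the posterior's own scale using one dyad update per iteration. The admissible learning rate is governed by the autocorrelations of a few statistics, which can decay quickly even when the inner chain mixes slowly.

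Several questions remain. Theorem 3.2 is not uniform in time, and we have not studied the fluctuations of time averages. We have also not tracked the dependence on $\alpha$ in Theorem 4.1, or treated negative interactions and sparse networks.

## Appendix A: Proofs

### A.1 A Basic Identity

Following the relative entropy method of Yau (1991), we compare the density $\mu_t$ of $(\theta_t,Y_t)$ with the local equilibrium $\nu_t(\theta,y)=\rho_t(\theta)P_\theta(y)$. Let $\mathcal G=\mathcal A-g\cdot\nabla$, with Lebesgue adjoint $\mathcal G^*$. By interior parabolic regularity, both densities are $C^{1,2}$ for $t>0$. They are continuous in $L^1$ at $t=0$, and $\nu_t>0$ for $t>0$.

Using $\nabla P_\theta=gP_\theta$ and $\operatorname{div}g=-\operatorname{tr}\Sigma$, we find

$$(\partial_t-\mathcal G^*)\mu=h^{-1}(\mu K_\theta-\mu),\qquad(\partial_t-\mathcal G^*)\nu=-V\nu,$$

where

$$V=2(\|g\|^2-\operatorname{tr}\Sigma)+g\cdot(3\nabla\log\rho_t+\nabla U).\tag{A.1}$$

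The function $V$ has mean zero under each $P_\theta$. If $F$ is smooth and homogeneous of degree one, the chain rule and Euler's identity give

$$(\partial_t-\mathcal G^*)F(\mu,\nu)=h^{-1}F_\mu\,(\mu K_\theta-\mu)-F_\nu V\nu-\sum_{i=1}^pF''\big[\partial_{\theta_i}(\mu,\nu),\partial_{\theta_i}(\mu,\nu)\big].\tag{A.2}$$

To integrate (A.2), we test it against smooth cutoffs $\chi_0(\theta/r)$ and let $r\to\infty$. The drift grows at most linearly, so $\mathcal G\chi_0(\cdot/r)$ is uniformly bounded and tends to zero pointwise. The cutoff terms therefore vanish whenever $F(\mu,\nu)$ is integrable. Terms of one sign pass to the limit by monotone convergence.

### A.2 Proof of Theorem 3.1

Take $\rho_t\equiv\pi$, so that $V=2(\|g\|^2-\operatorname{tr}\Sigma)-2g\cdot\nabla U$. Write $H=\mathrm{KL}(\mu_t|\nu)=H_1+H_2$, where

$$H_1=\mathrm{KL}(\pi_t|\pi),\qquad H_2=E\,k(\theta_t),\qquad k(\theta)=\mathrm{KL}\big(\mu_t(\cdot\mid\theta)\,|\,P_\theta\big).$$

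Let $\bar g=E(g\mid\theta_t)$ and $\mathcal I=E\|\nabla\log(\pi_t/\pi)\|^2$.

On bounded time intervals, $\mu_t$ is bounded and has a bounded fourth moment, and $|\log\nu|$ grows at most quadratically. The entropies are thus finite and continuous, and the differential inequalities below hold in integrated form. Condition (C.2) makes $K_\theta$ irreducible, so $\mu_t>0$ for $t>0$.

Since $\Sigma\preceq QI$, we have $E_\theta e^{a\cdot g}\le e^{Q\|a\|^2/2}$. Averaging over $a\sim\mathcal N(0,I/(2Q))$ and applying Jensen's inequality gives $E_\theta e^{\|g\|^2/(4pQ)}\le\sqrt2$. The variational formula for relative entropy turns these two bounds into

$$\|\bar g\|^2\le2Qk,\qquad E(\|g\|^2\mid\theta_t)-\operatorname{tr}\Sigma\le CpQ(\sqrt k+k).$$

Integration by parts gives $E\|\nabla U\|^2=E[\nabla U\cdot\nabla\log(\pi_t/\pi)]+E\Delta U$. Hence $E\|\nabla U\|^2\le\mathcal I+2pQ$, as in Chewi et al. (2022). By Cauchy–Schwarz,

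$$EV\le\mathcal I+CpQ(\sqrt{H_2}+H_2).$$

For any positive distribution $\lambda$,

$$\sum(\lambda K_\theta-\lambda)\log(\lambda/P_\theta)\le\mathrm{KL}(\lambda K_\theta|P_\theta)-\mathrm{KL}(\lambda|P_\theta).$$

Thus (A.2) with $F=\mu\log(\mu/\nu)$, together with (C.2), gives $H'\le-H_2/(h\tau)+EV$. The marginal equation $\partial_t\pi_t=\mathcal A^*\pi_t+\operatorname{div}(\bar g\pi_t)$ gives

$$H_1'\le-\mathcal I/2+E\|\bar g\|^2/2\le-\mathcal I/2+QH_2.$$

Put $\gamma=4h\tau Q$ and $\Psi=H_1+\gamma H$. If $\gamma p$ is below a universal constant, then

$$\Psi'\le-(\tfrac12-\gamma)\mathcal I-3QH_2+C\gamma pQ(\sqrt{H_2}+H_2)\le-\mathcal I/4-QH_2+C'Q\gamma^2p^2.$$

A $q$-strongly log-concave law satisfies the logarithmic Sobolev inequality $\mathcal I\ge2qH_1$ and the transport inequality $qW_2^2/2\le H_1$ (see Otto and Villani, 2000). The first gives $\Psi'\le-q\Psi/4+C'Q\gamma^2p^2$. Also,

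$$\Psi(0)\le2H_1(0)+\gamma E\log\{1/P_{\theta_0}(Y_0)\}.$$

Gronwall's lemma and the transport inequality complete the proof. ∎

### A.3 Proof of Theorem 3.2

We replace relative entropy by Le Cam's triangular discrimination. The term $V$ is then tested only against a bounded function, to which (C.3) applies.

To prove both parts together, start from $\mu_0=(1+\lambda\chi)\nu_0$, where $\lambda\in[0,1]$ and $|\chi(\theta,y)|\le1$. This measure need not have mass one. Define

$$w=\frac{\mu}{\mu+\nu},\qquad\omega=\frac{\mu\nu}{\mu+\nu}=w\nu,\qquad d_t=\sum_y\int\Big(\frac{\mu+\nu}4-\omega\Big)d\theta .$$

The last integrand equals $(\mu-\nu)^2/\{4(\mu+\nu)\}$. It is nonnegative, and $d_0\le\lambda^2/4$. Below, $\iint$ denotes integration over $[0,T]\times\mathbb R^p$.

*Step 1: dissipation.* The function $F=\mu\nu/(\mu+\nu)$ is concave, with $F_\mu=(1-w)^2$ and $F_\nu=w^2$. For every real $a$,

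$$(1-a)^2\mu+a^2\nu=\omega+(\mu+\nu)(a-w)^2.$$

Since $\nu K_\theta=\nu$, it follows that

$$\sum_y(1-w)^2(\mu K_\theta-\mu)=\sum_{x,y}(\mu+\nu)(x)K_\theta(x,y)\{w(y)-w(x)\}^2\ge2\rho_t\mathcal E_\theta(w).$$

Therefore (A.2) gives

$$\sum_y(\partial_t-\mathcal G^*)\omega=\beta-\rho_t\operatorname{Cov}_\theta(w^2,V),\qquad\text{with }\ \beta\ge\frac2h\rho_t\mathcal E_\theta(w).\tag{A.3}$$

*Step 2: the size of $V$.* For vectors $a,a'$ we have $\|3a+a'\|^2\le9\|a+a'\|^2-12\,a\cdot a'$. The exact diffusion satisfies

$$\iint\rho_t\|\nabla\log\rho_t+\nabla U\|^2\le\mathrm{KL}(\rho_0|\pi),\qquad -E_{\rho_t}[\nabla\log\rho_t\cdot\nabla U]=E_{\rho_t}\Delta U.$$

Hence

$$\iint\rho_t\big(2v+\sqrt Q\,\|3\nabla\log\rho_t+\nabla U\|\big)^2\le M-Q.\tag{A.4}$$

In particular, $M\ge Q$. Since $g$ is bounded, $V\nu$ is integrable.

*Step 3: closing the estimate.* Put $R_0=\iint\rho_t|\operatorname{Cov}_\theta(w^2,V)|$ and $R=d_0+R_0<\infty$. The mass of $\mu+\nu$ is conserved, so integrating (A.3) gives

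$$d_T+\iint\beta\le R,\qquad\iint\rho_t\mathcal E_\theta(w)\le hR/2.\tag{A.5}$$

Apply (C.3) to $w^2$, and use $\mathcal E_\theta(w^2)\le4\mathcal E_\theta(w)$, (A.1), (A.4) and Cauchy–Schwarz. This gives

$$R_0\le\sqrt{2h\tau MR}+\Big(M\iint\rho_t\eta^2\Big)^{1/2}\le R/2+\delta .$$

Consequently,

$$R\le2\delta+\lambda^2/2.\tag{A.6}$$

*Step 4: the parameter marginal.* Take $\varphi\in C_c^\infty$ with $|\varphi|\le1$, and let $\varphi_t=e^{(T-t)\mathcal A}\varphi$. Its spatial derivatives are bounded, and $(\partial_t+\mathcal G)\varphi_t=-g\cdot\nabla\varphi_t$. Itô's isometry for the exact diffusion gives $\iint\rho_t\|\nabla\varphi_t\|^2\le1/2$. Testing (A.3) against $\varphi_t$ yields

$$|\omega_T(\varphi)-\omega_0(\varphi_0)|\le\iint\beta+R_0+J,\qquad J=\iint\rho_t\,|\nabla\varphi_t\cdot\operatorname{Cov}_\theta(w,S)| .$$

By (C.3), (A.5) and $Q\le M$,

$$J\le\sqrt{Q/2}\,\Big\{\sqrt{h\tau R/2}+\Big(\iint\rho_t\eta^2\Big)^{1/2}\Big\}\le\tfrac12\sqrt{\delta R}+\frac\delta{\sqrt2}\le\frac R4+\delta .$$

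The $L^1$ distance between $\omega_t$ and $(\mu_t+\nu_t)/4$ is $d_t$, and $\nu_T(\varphi)=\nu_0(\varphi_0)$. By (A.5) and (A.6),

$$|\mu_T(\varphi)-\mu_0(\varphi_0)|\le4\Big(d_T+d_0+\iint\beta+R_0+J\Big)\le9R+4\delta\le22\delta+5\lambda^2.\tag{A.7}$$

This bounds the norm of a signed measure, so it extends to all measurable $|\varphi|\le1$. Taking $\lambda=0$ proves (i).

For (ii), let $Z(\theta_0,Y_0)$ be the difference inside the absolute value, and take $\chi=\operatorname{sign}Z$. Using (A.7) with $\lambda$ and with $0$ gives $\lambda E|Z|\le44\delta+5\lambda^2$. If $\delta\le1$, choose $\lambda=\sqrt\delta$. Otherwise use $|Z|\le2$. ∎

### A.4 Proof of Proposition 3.3

Here $P_\theta$ is a product measure, $K_\theta$ has spectral gap $1/\tau$, and $K_\theta g=(1-1/\tau)g$. Thus (C.3) holds with $\eta=0$ and with $Q,v$ depending only on $n$. By (A.5) and (A.6), $\mu_t\to\nu=\pi P_\theta$ in $L^1$ as $h\to0$, uniformly for $t\le T$.

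Let $F_t=g\varphi_t'$. Dynkin's formula, applied first to $\varphi_t$ and then to $F_t$, gives

$$\pi_T(\varphi)-\pi(\varphi)=-\int_0^T\mu_t(F_t)\,dt=h\tau\Big\{\mu_T(F_T)-\int_0^T\mu_t(\partial_tF_t+\mathcal GF_t)\,dt\Big\}.$$

All these functions are bounded, and $\nu(F_t)=\nu(\partial_tF_t)=0$. Moreover,

$$\nu(\mathcal GF_t)=\nu(VF_t)=2E_\pi[\varphi_t'(A'''-A''U')]=-2E_\pi[A''\varphi_t''].$$

This proves the expansion. The positive integrable function $A''\pi$ is not affine, so $E_\pi[A''\varphi'']\ne0$ for some $\varphi$. The integral is then nonzero for small $T$. ∎

### A.5 Two Lemmas for the Model of Section 4

Constants now depend on $\theta^*$ and the prior, and $N$ is large. A quantity is *negligible* if it is $O(e^{-N^c})$ for some $c>0$.

Let $\partial_eF$ be the change in $F$ when dyad $e$ is switched from 0 to 1. Let $\partial^kF$ be the array of $k$-th differences, with Euclidean norm $|\partial^kF|$. For $e=ij$, the conditional probability $r_e$ of an edge satisfies

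$$\operatorname{logit}r_e=\theta_1+N^{-1}\sum_{k\ne i,j}\{\theta_2(y_{ik}+y_{jk})+\theta_3y_{ik}y_{jk}\}.\tag{A.8}$$

The first lemma adapts the cavity and coupling arguments of Bresler et al. (2022) and Bhamidi et al. (2011). Related variance bounds appear in Ganguly and Nam (2024) and Winstein (2025). We give a proof because we need uniformity in $\theta$.

**Lemma A.1.** *There is $\tau=O(N^2)$ such that, uniformly over $\|\theta-\theta^*\|=O(N^{-1/4})$, every centered $F$ satisfies $\|F_{\rm slow}\|_2\le e^{-c\sqrt N}\|F\|_\infty$. If $F$ is bounded by a fixed power of $N$, then, up to negligible terms,*

$$\operatorname{Var}F\le C\,E|\partial F|^2,\qquad E(F-EF)^4\le C\,E|\partial F|^4.\tag{A.9}$$

*Proof.* Since $\psi$ has the unique maximizer $u$, Theorems 3.2 and 4.1 of Chatterjee and Diaconis (2013) give, for each $\iota>0$,

$$P_{\theta^*}\Big(\max_{B,B'}\Big|\sum_{j\in B,k\in B'}(y_{jk}-u)\Big|>\iota N^2\Big)\le Ce^{-c(\iota)N^2},$$

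where $B,B'$ range over sets of nodes. This bound survives any uniform $o(N^2)$ change in the exponent of the model. That covers both their use of homomorphism counts and the change from $\theta^*$ to $\theta$.

Condition on the graph with node $i$ removed, and suppose that its cut sums are at most $\iota N^2$ as above. Up to an error $O(\iota N)+o(N)$, a row $(y_{ik})_k$ of density $d$ has log-weight

$$N\{\theta_1^*d+\theta_2^*(d^2/2+du)+\theta_3^*ud^2/2\}.$$

We have $du\le(d^2+u^2)/2$ and $ud^2/2\le d^3/3+u^3/6$. So the expression in braces, plus the binary entropy of $d$, is at most $\psi(d)$ plus a constant, with equality at $d=u$.

Under the exchangeable law with these weights, $d$ therefore concentrates at $u$ with exponential tails. Given $d$, the row is a uniform subset. By Hoeffding's inequality, for any fixed set $B$ and $\zeta>0$, the event $|\sum_{k\in B}(y_{ik}-u)|>\zeta N$ has probability at most $e^{-c(\zeta)N}$. Choosing $\iota$ small transfers this bound, with a smaller exponent, to the true conditional law.

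Take for $B$ all other nodes, or the neighbors of a node $j$, and apply a union bound. We obtain a set $\Gamma$ of probability at least $1-e^{-cN}$ on which all degrees are $(u+O(\zeta))N$ and all codegrees are $(u^2+O(\zeta))N$.

On $\Gamma$, the equation $\psi'(u)=0$ gives $r_e=u+O(\zeta)$. For $y,y'\in\Gamma$ at Hamming distance $d_H$, (A.8) then gives

$$\sum_e|r_e(y)-r_e(y')|\le\{2u(1-u)(\theta_2^*+\theta_3^*u)+O(\zeta)\}\,d_H\le(1-\gamma)d_H$$

for some $\gamma>0$, because $\psi''(u)<0$ and $\zeta$ is small. For the triangle term we used

$$|y_ey_f-y'_ey'_f|\le\tfrac12|y_e-y'_e|(y_f+y'_f)+\tfrac12|y_f-y'_f|(y_e+y'_e)$$

and the degree bounds.

Start two chains independently from $P_\theta$, and update them with the same dyads and the same uniform variables. Each chain is stationary. One step contracts their expected distance by $1-\gamma/n$ if both are in $\Gamma$, and adds at most one to that bound otherwise. After $k$ steps, they differ with probability at most $n(1-\gamma/n)^k+2ke^{-cN}$.

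The second chain is independent of the initial state of the first. With $\tau=2n/\gamma$, we therefore have

$$(1-\gamma/2n)^k\|F_{\rm slow}\|_2^2\le\langle F,K_\theta^kF\rangle\le2\|F\|_\infty^2\{n(1-\gamma/n)^k+2ke^{-cN}\}.$$

Taking $k=\lceil n\sqrt N\rceil$ proves the first claim.

The variance bound follows from $\operatorname{Var}F\le\tau\mathcal E_\theta(F)+\|F_{\rm slow}\|_2^2$ and $n\mathcal E_\theta(F)=\sum_eE[r_e(1-r_e)(\partial_eF)^2]$. For the fourth moment, center $F$ and apply the variance bound to $F^2$. Then use $|\partial(F^2)|^2\le8F^2|\partial F|^2+2|\partial F|^4$ and Young's inequality. ∎

Let $u_N=E_{\theta^*}y_e$. By (A.9), the edge density has variance $O(N^{-2})$. With probability tending to one, $\bar u$ is thus one of at most three grid points within $N^{-1/2}$ of $u_N$. It suffices to treat each of these deterministic values and add the errors, so we fix one.

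Write $\theta=\theta^*+\Lambda^Tz$, and index the model by $z$, with sufficient statistic $\tilde S$.

**Lemma A.2.** *Uniformly over $\|z\|\le N^{1/4}$ and unit vectors $a$, the function $F=a\cdot\tilde S$ satisfies $\operatorname{Var}_zF\ge c$ and $E_z(F-E_zF)^4\le C$. Under $z=0$, the maximum pseudolikelihood estimator satisfies $\hat z=O_P(1)$.*

*Proof. Upper bound.* Put $a'=|a_2|+|a_3|$. The only nonzero second differences are

$$\partial_{ij}\partial_{ik}F=N^{-3/2}(a_2+a_3x_{jk}).$$

The third differences equal $a_3N^{-3/2}$ on triangles and vanish elsewhere. By (A.9), $\|\partial_eF-E\partial_eF\|_4\le C/N$.

Also by (A.9), each degree has variance $O(N)$. By symmetry, adjacent dyads have covariance $O(1/N)$. With $\bar x(z)=E_zx_e$, it follows that

$$|E_z\partial_eF-a_1/N|\le Ca'(1+\sqrt N|\bar x|)/N.\tag{A.10}$$

Thus $\operatorname{Var}_zF\le C(1+N\bar x^2)$, while $\operatorname{Var}_z\tilde S_1\le C$. Since $\nabla\bar x=(N/n)\operatorname{Cov}_z(\tilde S_1,\tilde S)$, we get $\|\nabla\bar x\|\le C(1+\sqrt N|\bar x|)/N$.

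As $|\bar x(0)|\le N^{-1/2}$, Gronwall's lemma along rays gives $\sqrt N|\bar x|\le C$ on the ball. Hence $\|\partial_eF\|_4\le C/N$ and $E|\partial F|^4\le C$. The fourth-moment bound follows from (A.9).

*Lower bound.* For a function $G$, let $LG=\sum_e(y_e-r_e)\partial_eG=n(I-K_\theta)G$. Then $E\,LG=0$ and $\operatorname{Cov}(G,LG)\ge cE|\partial G|^2$. Writing $y^f$ for $y$ with dyad $f$ flipped, the product rule gives

$$\partial_fLG=\partial_fG+L\partial_fG-\sum_e(\partial_fr_e)\,(\partial_eG)(y^f).$$

Here $\partial_fr_e=O(1/N)$ for adjacent dyads and is zero otherwise, and $P_z(y^f)\asymp P_z(y)$. By (A.9) and Cauchy–Schwarz, up to a negligible term,

$$E(LG)^2\le CE|\partial G|^2+C\sum_fE(L\partial_fG)^2.$$

Let $G$ be a polynomial of degree at most three with polynomially bounded coefficients. Induction on the degree gives the first inequality below, and Cauchy–Schwarz gives the second:

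$$E(LG)^2\le C\sum_{k=1}^3E|\partial^kG|^2+\text{negligible},\qquad\operatorname{Var}G\ge c\,\frac{(E|\partial G|^2)^2}{E(LG)^2}.\tag{A.11}$$

If $a'>0$, apply this to $G=(\partial_eF-a_1/N)/a'$. Each dyad takes either value with probability bounded below, so $E|\partial G|^2\asymp N^{-2}$. Also $|\partial^2G|^2=O(N^{-2})$. Therefore $\operatorname{Var}\partial_eF\ge ca'^2/N^2$.

Together with (A.10), this gives, for every unit vector $a$,

$$E(\partial_eF)^2\ge c\{a'^2+(|a_1|-Ca')_+^2\}/N^2\ge c'/N^2.$$

Hence $E|\partial F|^2\ge c$. Applying (A.11) to $F$ now gives $E(LF)^2\le C$ and $\operatorname{Var}F\ge c$.

*Pseudolikelihood.* The log-pseudolikelihood $\sum_e\log P_z(y_e\mid y_{-e})$ is concave. Its gradient at zero is $L\tilde S=O_P(1)$. On the ball, its negative second derivative in direction $a$ is at least $c|\partial F|^2$.

The bounds above give $\|\partial_f(|\partial F|^2)\|_2\le CN^{-3/2}$, so $\operatorname{Var}|\partial F|^2=O(1/N)$ by (A.9). By polarization, the $3\times3$ matrix of this quadratic form in $a$ concentrates around its mean. With probability tending to one, the log-pseudolikelihood is thus $c$-strongly concave on the ball. This implies $\hat z=O_P(1)$. ∎

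### A.6 Proof of Theorem 4.1

Center $\tilde S$ under $z=0$, and write $P_z=P_0\,e^{z\cdot\tilde S-\tilde A(z)}$. In these coordinates, $U_0$ is convex, and both its gradient at zero and its Hessian are $o(1)$. Put $\pi^\sigma\propto e^{\sigma\cdot z-\tilde A(z)-U_0(z)}$, so that the posterior is $\pi^{\tilde S(y)}$.

Fix $\varepsilon>0$. By Lemma A.2, there is $r$ such that $\Omega=\{\|\tilde S(y)\|\le r,\ \|\hat z\|\le r\}$ has probability at least $1-\varepsilon$.

For $\|\sigma\|\le r$, Lemma A.2 and convexity show that the potential of $\pi^\sigma$, normalized to vanish at zero, is at least

$$c\|z\|\min(\|z\|,N^{1/4})-C\|z\|.$$

Its Hessian is bounded on $\|z\|\le N^{1/4}$ and polynomially bounded elsewhere. Uniformly in $N$ and $\sigma$, it follows that $\pi^\sigma$ has a bounded second moment, a density bounded below on each fixed ball, and negligible mass outside $\|z\|\le N^{1/4}$. It also follows that

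$$E_{\pi^\sigma}\|\nabla U\|^2=E_{\pi^\sigma}\Delta U\le C,\qquad\mathrm{TV}(\pi^\sigma,\pi^{\sigma'})\le C\|\sigma-\sigma'\|.$$

Let $\phi_b$ be the $\mathcal N(0,b^2I)$ density. We make four choices, all independent of $N$ and $\ell$.

1. Choose $b$ so that $\mathrm{TV}(\pi^\sigma*\phi_b,\pi^\sigma)\le\varepsilon$. This is possible because $\|\nabla\pi^\sigma\|_{L^1}\le C$.
2. Choose $r'$ so that $\pi^\sigma(\|z\|>r')\le\varepsilon$.
3. The Poincaré constant of a log-concave law is at most a universal multiple of the trace of its covariance (Kannan et al., 1995; Bobkov, 1999). On $\Omega$, the law of $z_0$ given $y$ has a bounded density relative to $\pi^\sigma$. Choose $T$ so that the exact diffusion for $\pi^\sigma$, started from this law, has time-$T$ law $\rho_y^\sigma$ within $\varepsilon$ of $\pi^\sigma$.
4. By Girsanov's theorem, changing $\sigma$ to $\sigma'$ in the drift costs at most $T\|\sigma-\sigma'\|^2/4$ in relative entropy of the path law. Choose a finite net of $\{\|\sigma\|\le r\}$ so fine that rounding $\tilde S(y)$ to it changes both the posterior and the output law by at most $\varepsilon$ in total variation.

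Fix a net point $\sigma$, and apply Theorem 3.2 with $s=\sigma$ and $\rho_0=\pi^\sigma$. By (3.1) and the two lemmas, (C.3) holds with $\tau=O(N^2)$ and constant $Q,v$. The function $\eta$ is negligible on $\|z\|\le N^{1/4}$ and polynomially bounded outside. Hence $M\le C$ and $\delta\le C/\ell+o(1)$.

On $\Omega$, the actual joint law of $(z_0,y)$ has a bounded density relative to $\pi^\sigma(z)P_z(y)$, because $z_0$, $\tilde S(y)$ and $\tilde A(z_0)$ are bounded there. Let $\pi_{T,y}^\sigma$ be the law of $z_T$ given $y$ when the drift uses $\sigma$. Theorem 3.2(ii) gives, for every fixed $|\varphi|\le1$,

$$E\big[1_\Omega\,|\pi_{T,y}^\sigma(\varphi)-\rho_y^\sigma(\varphi)|\big]\le C\sqrt\delta .$$

Apply this to $\varphi=b^3\phi_b(x-\cdot)$ and integrate over $x$ to obtain

$$E\Big[1_\Omega\int_{\|x\|\le r'}\big|(\pi_{T,y}^\sigma-\rho_y^\sigma)*\phi_b\big|\,dx\Big]\le C(r'/b)^3\sqrt\delta.\tag{A.12}$$

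On $\Omega$, the law $\rho_y^\sigma*\phi_b$ is within $2\varepsilon$ of $\pi^\sigma$, so it has mass at most $3\varepsilon$ outside this ball. Hence $\mathrm{TV}(\pi_{T,y}^\sigma*\phi_b,\pi^\sigma)$ is at most $5\varepsilon$ plus the integral in (A.12).

For the net point selected by the data, bound that integral by its sum over the whole net. Including the rounding errors and $\Omega^c$, the expected distance is at most $8\varepsilon+C_\varepsilon\ell^{-1/2}+o(1)$. Choose $\ell$ so that this is at most $9\varepsilon+o(1)$. Adding over the three possible values of $\bar u$ and taking $\varepsilon=\alpha/27$ completes the proof. ∎
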